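# A Resolution Limit for Adversarial Data Augmentation in Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial data augmentation when the transport cost is measured in the features being trained. Our model is a softmax network with a frozen backbone and classification layer, and one trainable residual block of Fourier features with frequencies below $N$. Adversarial examples are computed exactly, with penalty $\gamma$. We show that the method amplifies oscillations of the features, and prove three results.

First, for smooth well-specified data, $K$ rounds of augmentation and retraining strictly increase the large-sample variance. As $N,\gamma\to\infty$ with $N^2/\gamma$ fixed, the noise in each Fourier mode is multiplied by an explicit Laguerre polynomial. Second, in the same limit, a network that is Bayes optimal for its own smooth worst-case distribution is stable under the adversarial gradient update if $N^2/\gamma<1$, and unstable if $N^2/\gamma>1$. Third, suppose that the feature kernel satisfies a decay condition and that $\gamma$ and $N^2/\gamma$ are large enough. Then small-step training on any bounded data leaves a given class of regular feature maps from almost every initialization. Staying in that class limits the Wasserstein radius to order $N^{-4}$.

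## 1 Introduction

A classifier trained on one population is often deployed on others. Volpi et al. [1] prepare for such shifts by training on adversarial examples whose distance from the data is measured in the network's own feature space. For a feature map $g_\theta$ and a sample $(x,y)$, they compute

$$x^\star\in\arg\max_{x'}\Big\{\ell(g_\theta(x'),y)-\frac\gamma2|g_\theta(x')-g_\theta(x)|^2\Big\}\tag{1}$$

and train on $(x^\star,y)$. The optimal value of (1) is the *robust surrogate* $\phi_\gamma$. For surjective feature maps, their theory identifies $g_\theta(x^\star)$ with a regularized Newton step, and $\phi_\gamma$ with a regularized loss. It applies once $\gamma$ exceeds a constant determined by the classification layer.

One would like to extend these statements about a fixed network to statements about training. Does the augmentation reduce variance, as a regularizer should? Does training settle down under a comparable condition on $\gamma$, as it does for a fixed cost [2]?

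We answer both questions negatively, in a model where minimizing the robust surrogate is a convex problem. The obstruction is a feedback loop. A ripple in the feature map changes how far the adversary moves nearby points. The two resulting class densities then ripple as well, and fitting them reinforces the original ripple. If the trainable features have frequencies below $N$, the strength of this loop is $N^2/\gamma$.

We compute the resulting amplification of sampling noise (Theorem 1) and locate the loss of local stability at exactly $\gamma=N^2$ (Theorem 2). Both results are asymptotic and concern smooth distributions. Under a condition on the feature kernel, we then prove a non-asymptotic lower bound $\gamma\gtrsim N^2$ for arbitrary bounded data (Theorem 3). The source's requirement on $\gamma$ does not involve the capacity of the feature extractor, but a general stability guarantee must.

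### Related work

The closest positive result is that of Sinha et al. [2]. For a fixed cost, a smooth loss and a large penalty, they prove that the adversarial gradient update reaches approximate stationary points. Regularization expansions of Wasserstein objectives have since been developed in considerable generality [3], also for fixed costs. Costs defined by the network under training appear in successors of [1], such as [4, 5], and in self-bounded perceptual adversarial training [6]. We know of no earlier variance formula or stability threshold for such costs.

Training on data that depend on the model is an instance of performative prediction [7, 8]. That literature proves convergence when the distribution is sufficiently insensitive to the model, gives divergent examples otherwise, and establishes asymptotic normality [9]. Here we derive the sensitivity, including its sign and its growth with frequency, from the cost in (1).

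Divergence caused by omitting part of a gradient is familiar from temporal-difference learning [10], and non-convergent descent–ascent dynamics continue to be studied [11]. Our instability resembles the backward diffusion in the Perona–Malik equation [12]. We borrow the idea of excluding convergence through volume expansion from learning in games [13].

## 2 Method

**The network.** Let $u=g_0(x)$ be the output of a frozen backbone that maps an arbitrary input space onto $\mathbb R^p$. The features are

$$g_\theta(x)=h_\theta(u),\qquad h_\theta(u)=u+f_\theta(u).$$

The classification layer has fixed vectors $a_1,\dots,a_m\in\mathbb R^p$, where $m\ge2$ and none lies in the convex hull of the others. Write $\sigma_j(z)\propto e^{a_j\cdot z}$ for the softmax probabilities, and set

$$\ell(z,y)=-\log\sigma_y(z),\qquad v(z,y)=\nabla_z\ell=\sum_j\sigma_j(z)a_j-a_y,\qquad H(z)=\nabla_z^2\ell .$$

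With $\bar a=\max_{i,j}|a_i-a_j|$, we have $|v|\le\bar a$ and $0\preceq H\preceq\bar a^2I$. Both $v$ and the range of $H$ lie in $E=\operatorname{span}\{a_i-a_j\}$, and $H$ is positive definite on $E$. Gradient updates change $f_\theta$ only in directions from $E$, so we take it to be $E$-valued.

Let $\mathcal F_N$ be the space of real $E$-valued trigonometric polynomials with frequencies $\omega\in\mathbb Z^p$, $|\omega|<N$. Denote its dimension by $d_N$, and equip it with the mean-square norm $\|\cdot\|$ over $[0,2\pi]^p$.

Fix a continuous even profile $w$ on $\mathbb R^p$, positive on the open unit ball and zero elsewhere. We parametrize $\mathcal F_N$ by $f_\theta=\sum_j\theta_j\varphi_j$ with $\theta_j\in E$. The $\varphi_j$ are

$$\sqrt{w(0)},\qquad \sqrt{2w(\omega/N)}\cos(\omega\cdot u),\qquad\sqrt{2w(\omega/N)}\sin(\omega\cdot u),$$

with one $\omega$ from each nonzero pair $\pm\omega$. Their kernel is

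$$\sum_j\varphi_j(u)\varphi_j(u')=\kappa(u-u'),\qquad \kappa(\Delta)=\sum_\omega w(\omega/N)e^{i\omega\cdot\Delta}.$$

**The maximization phase.** Assume throughout that $\gamma\ge2\bar a^2$. Then $z'\mapsto\ell(z',y)-\frac\gamma2|z'-z|^2$ has a unique maximizer $T_y(z)$. The map $T_y$ is the smooth inverse of $z'\mapsto z'-v(z',y)/\gamma$.

Let $\Omega$ be the open set of parameters for which the Jacobian $Dh_\theta$ is everywhere invertible. For $\theta\in\Omega$, the map $h_\theta$ is a proper local diffeomorphism of $\mathbb R^p$, hence a diffeomorphism. Every solution of (1) then has the same features and the same backbone output:

$$z^\star=T_y(h_\theta(u)),\qquad u^\star=h_\theta^{-1}(z^\star).\tag{2}$$

We may therefore treat $u$ as the input.

**Iterative procedures.** We study both procedures described in [1]. The first is *augmentation in rounds*, following display (8) there. Starting from $U_i^0=U_i$, define

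$$\hat f_k=\arg\min_{f\in\mathcal F_N}\sum_{j=0}^k\sum_{i=1}^n\ell\big(U_i^j+f(U_i^j),Y_i\big),\tag{3}$$

and obtain $U_i^{k+1}$ from $U_i^k$ by applying (2) with the block $\hat f_k$. In particular, $\hat f_0$ is the empirical risk minimizer.

The second is the *adversarial gradient update*, following display (7) there. It differentiates the loss while holding the adversarial example fixed:

$$\theta_{t+1}=\theta_t-\alpha_t\,\mathbb E_{Q_t}V(\theta_t;U,Y),\qquad V(\theta;u,y)=\big(\varphi_j(u^\star)\,v(z^\star,y)\big)_j .\tag{4}$$

Here $Q_t$ can be a single sample, a minibatch or a population.

The source identifies $V$ with $\nabla_\theta\phi_\gamma$. This omits the dependence of the cost on $\theta$. In our model,

$$\phi_\gamma=\sup_\delta\Big\{\ell(h_\theta(u)+\delta,y)-\frac\gamma2|\delta|^2\Big\}$$

is convex in $\theta$, with gradient $(\varphi_j(u)\,v(z^\star,y))_j$. The two formulas differ only in where $\varphi_j$ is evaluated.

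## 3 Theoretical Limits

Let $P_E$ be the orthogonal projection onto $E$, and write $\omega_E=P_E\omega$. The feedback is described by the operator

$$L=-\frac1\gamma P_E\nabla\operatorname{div}\quad\text{on }\mathcal F_N .$$

It acts on the Fourier coefficient at $\omega$ as the positive semidefinite matrix $\omega_E\omega_E^\top/\gamma$.

To see informally why $L$ appears, take two classes on a line and perturb the identity feature map by a rapidly varying $\xi$. The adversary's displacement changes by about $-v\xi'/\gamma$, so each class's log-density changes by about $v\xi''/\gamma$. Fitting the new log-odds changes the features by $-\xi''/\gamma=L\xi$. This is a step of the backward heat equation.

For the first two results, we use the following setting.

**Assumption 1.** The density $\varrho$ is $C^\infty$, compactly supported in $\mathbb R^p$, and positive on $[0,2\pi]^p$. We draw $Z\sim\varrho$ and $Y\mid Z\sim\sigma(Z)$. The penalty is $\gamma=N^2/\lambda$ for a fixed $\lambda>0$.

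### 3.1 Amplification of Sampling Noise

Take the training data to be $n$ independent copies of $(Z,Y)$, so that $f=0$ is Bayes optimal. Define

$$q_K(x)=\sum_{j=0}^K\binom Kj\frac{x^j}{(j+1)!}.$$

This is the generalized Laguerre polynomial of degree $K$ and parameter $1$, evaluated at $-x$ and divided by $K+1$. For example, $q_1(x)=1+x/2$.

**Theorem 1.** *Let Assumption 1 hold and fix $K\ge1$. For every sufficiently large $N$, procedure (3) is well defined with probability tending to one as $n\to\infty$. Moreover, $\sqrt n(\hat f_K-f_K)$ converges in distribution to $\mathcal N(0,\Sigma_K)$, where $f_K$ is the population counterpart of $\hat f_K$. Let $\Sigma_0$ be the corresponding covariance for empirical risk minimization. Then, in operator norm,*

$$\Sigma_K=q_K(L)\,\Sigma_0\,q_K(L)+O(1/N).$$

*Consequently, for some $c>0$ independent of $K$ and $\lambda$, as $N\to\infty$,*

$$1+c\big(q_K(\lambda/2)^2-1\big)-o(1)\le\frac{\operatorname{tr}\Sigma_K}{\operatorname{tr}\Sigma_0}\le q_K(\lambda)^2+o(1).$$

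The proof is in Appendix A.2. In this limit, augmentation increases the variance for every $\lambda>0$, and the increase is unbounded in $K$. When $\lambda$ is large, a single round already costs a factor of order $N^4/\gamma^2$.

### 3.2 A Sharp Stability Threshold

Next we give the gradient update a network that is already optimally robust. Let the source distribution be the law of $(U,Y)$, where

$$U=Z-v(Z,Y)/\gamma .\tag{5}$$

At $\theta=0$ the adversary moves $U$ to $Z$. The network is thus the Bayes predictor for its own worst-case distribution.

If the cost is frozen at this network, then $\theta=0$ globally minimizes the convex robust risk $R_{\rm fix}$, for every $N$:

$$R_{\rm fix}(\theta):=\mathbb E\sup_{u'}\Big\{\ell(h_\theta(u'),Y)-\frac\gamma2|u'-U|^2\Big\}\ge\mathbb E\Big[\ell(h_\theta(Z),Y)-\frac\gamma2|Z-U|^2\Big]\ge R_{\rm fix}(0).$$

It is also a zero of $\bar V(\theta)=\mathbb EV(\theta;U,Y)$, because $\mathbb E[v(Z,Y)\mid Z]=0$.

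**Theorem 2.** *Let Assumption 1 hold, with source distribution (5).*

*(a) If $\lambda<1$, then for all large $N$ every eigenvalue of $D\bar V(0)$ has positive real part.*

*(b) If $\lambda>1$, there are $\epsilon,\mu>0$ such that for all large $N$ at least $\epsilon d_N$ eigenvalues of $D\bar V(0)$ have real part below $-\mu$.*

See Appendix A.3 for the proof. In case (a), $\theta=0$ is locally exponentially stable for the population update with any sufficiently small constant step. In case (b), it is unstable for every constant step, even with weight decay of strength up to $\mu$. The critical value $\lambda=1$ is independent of the density, the classification layer and the profile $w$.

### 3.3 A Distribution-Free Lower Bound

Local instability leaves open the possibility that training settles at another regular network, or on a cycle of regular networks. We now exclude this when $N^2/\gamma$ is large, for all bounded data.

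For $B>1$, let $\mathcal R_B$ be the set of parameters such that:

1. $|f_\theta|\le B$ everywhere.
2. The singular values of $Dh_\theta$ lie in $[1/B,B]$ everywhere.
3. If $m\ge3$, then $\|Dh_\theta(u)-Dh_\theta(u')\|_{\rm op}\le1/(2B)$ whenever $|u-u'|\le1/B$.

For any diffeomorphism $\mathrm{id}+f$ with $f$ smooth and periodic, these conditions hold throughout a $C^1$ neighborhood of it once $B$ is large. We also need the kernel to decrease with distance.

**Assumption 2.** The profile $w$ is radial. Its transform $\Phi(|s|)=\int w(\omega)e^{i\omega\cdot s}d\omega$ satisfies, for some $c,C>0$ and all $r\ge0$,

$$c\,r(1+r)^{-p-3}\le-\Phi'(r)\le C\,r(1+r)^{-p-3}.$$

A smoothly truncated exponential profile has this property (Appendix A.4).

**Theorem 3.** *Let Assumption 2 hold and fix $B>1$. There is a constant $C_0$, depending only on $B$, $p$, $w$ and the classification layer, with the following property. If*

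$$\gamma\ge C_0\qquad\text{and}\qquad N^2\ge C_0\gamma,$$

*then there is $\alpha_0>0$, which may depend on $N$ and $\gamma$, such that the following holds. Fix any distributions $Q_t$ on $\{|u|\le B\}\times\{1,\dots,m\}$ and any steps $\alpha_t\in(0,\alpha_0]$ with $\sum_t\alpha_t=\infty$. The initial points for which all iterates of (4) lie in $\mathcal R_B$ form a set of Lebesgue measure zero.*

We prove this in Appendix A.4. By Fubini's theorem, it covers stochastic training whenever the initialization has a density and is independent of the batches. Theorem 2(a) shows that the condition $N^2\ge C_0\gamma$ is optimal up to the constant.

The adversary moves features by at most $\bar a/\gamma$. Its distribution therefore lies within radius $\rho\le\bar a^2/(2\gamma^2)$ of the source, in the transport cost of [1]. In the setting of Theorem 3 with $\gamma\ge C_0$, remaining regular with positive probability requires

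$$\rho\le\frac{C_0^2\,\bar a^2}{2N^4}.$$

## 4 Conclusions and Future Work

In the model studied here, the regularized objective of [1] does not describe the effect of training on its adversarial examples. The resolution of the trainable features imposes a lower bound on the penalty, and $\gamma=N^2$ is the exact asymptotic threshold for local stability. Freezing the cost, or differentiating through it, turns the gradient update into a convex optimization method.

We assumed exact maximization and froze the backbone and classification layer. Our results therefore do not contradict the experiments in [1], which use a few ascent steps and train every layer. It remains open to extend the threshold to that setting, and to describe training after the feature map leaves the regular class.

## A Proofs

### A.1 Preliminaries

Fix $(u,y)$ and $\theta\in\Omega$, and put

$$J=Dh_\theta(u^\star),\qquad G=(I-H(z^\star)/\gamma)^{-1}.$$

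Then $\|G-I\|_{\rm op}\le2\bar a^2/\gamma$. Differentiating (2) as $f_\theta$ moves in a direction $\xi\in\mathcal F_N$ gives

$$\dot z^\star=G\xi(u),\qquad \dot u^\star=J^{-1}\big(G\xi(u)-\xi(u^\star)\big).\tag{6}$$

For a parameter vector $\eta$ and $\zeta=f_\eta$, we have $\eta\cdot V=\zeta(u^\star)\cdot v(z^\star,y)$. Hence

$$\eta\cdot\dot V=\zeta(u^\star)^\top H(z^\star)G\xi(u)+v(z^\star,y)^\top D\zeta(u^\star)\,\dot u^\star .\tag{7}$$

From here through Appendix A.3, Assumption 1 holds and $N$ is large, so $1/\gamma=O(N^{-2})$. Implicit constants are independent of $N$. We write $O_2(b)$ for a random quantity with root mean square $O(b)$.

**Lemma 1.** *Let $\tau_y:\mathbb R^p\to\mathbb R^p$ satisfy $\|\tau_y\|_{C^1}=O(1/\gamma)$ for each $y$, and put $\tau=\tau_Y(Z)$. If $F$ is a vector- or matrix-valued trigonometric polynomial with frequencies below $N$ and $\|F\|\le1$, then*

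$$F(Z+\tau)=O_2(1),\qquad F(Z+\tau)-F(Z)=O_2(N^{-1}),$$

$$F(Z+\tau)-F(Z)-DF(Z)\tau=O_2(N^{-2}).$$

*Proof.* For $s\in[0,1]$, each map $\mathrm{id}+s\tau_y$ is injective and has Jacobian determinant at least $2^{-p}$. Thus $Z+s\tau$ has a uniformly bounded density supported in a fixed ball. It follows that $F_1(Z+s\tau)=O_2(\|F_1\|)$ for every periodic $F_1$. Parseval's identity gives $\|D^jF\|\le N^j$. Now apply Taylor's formula with integral remainder and Minkowski's inequality, using $|\tau|=O(N^{-2})$. ∎

Define the symmetric operator $\mathcal H$ on $\mathcal F_N$ by

$$\langle\zeta,\mathcal H\xi\rangle=\mathbb E[\zeta(Z)^\top H(Z)\xi(Z)].$$

The assumptions on $\varrho$ give $cI\preceq\mathcal H\preceq CI$, with constants independent of $N$ and $\lambda$.

**Lemma 2.** *For $\xi,\zeta\in\mathcal F_N$ of norm at most one, and $v=v(Z,Y)$,*

$$\frac1\gamma\mathbb E[v^\top D\zeta(Z)D\xi(Z)v]=\langle\zeta,\mathcal HL\xi\rangle+O(1/N).$$

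*Proof.* Since $Y\mid Z\sim\sigma(Z)$, we have $\mathbb E[vv^\top\mid Z]=H(Z)$. Integration by parts shows that the expectation equals

$$\sum_{i,j,l}\int\varrho H_{il}\,\partial_j\zeta_i\,\partial_l\xi_j=-\int\varrho\,\zeta^\top H\nabla\operatorname{div}\xi-\sum_{i,j,l}\int\zeta_i\,\partial_j(\varrho H_{il})\,\partial_l\xi_j .$$

Because $H=HP_E$, the first term on the right is $\gamma\langle\zeta,\mathcal HL\xi\rangle$. The second is $O(N)$. ∎

Let $W$ be the Fourier multiplier $w(\omega/N)$ on $\mathcal F_N$. It is positive definite and commutes with $L$. Also, $0\preceq L\preceq\lambda I$.

**Lemma 3.** *For every $s\in(0,1)$ there is $\epsilon>0$, independent of $\lambda$, such that for large $N$ the operators $L$ and $W$ have at least $\epsilon d_N$ orthogonal joint eigenvectors with respective eigenvalues at least $s\lambda$ and $\epsilon$.*

*Proof.* Choose a closed ball $O$ of positive radius inside the open unit ball, disjoint from $-O$, on which $|P_E\omega|^2\ge s$. The functions $\omega_E\cos(\omega\cdot u)$ with $\omega\in NO\cap\mathbb Z^p$ are orthogonal joint eigenvectors. Their eigenvalues are at least $s\lambda$ and $\min_Ow>0$. Their number and $d_N$ are both of order $N^p$. ∎

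### A.2 Proof of Theorem 1

Let $f_k$ and $U^k$ denote the population versions of (3), with $U^0=Z$. Call a function *small* if its $C^j$ norm is $O(1/\gamma)$ for each fixed $j$.

**Step 1: the population blocks are small.** We have $f_0=0$. Suppose that $f_0,\dots,f_{k-1}$ are small.

The class of maps that differ from the identity by a small function is closed under composition and inversion. It contains every $T_y$, since all derivatives of $v$ are bounded. Hence $U^j=Z+\tau_Y^j(Z)$ for $j\le k$, with each $\tau_y^j$ small. The joint density $\varrho_y(u)$ of the pooled data therefore differs from $\varrho(u)\sigma_y(u)$ by a small function, and is supported in a fixed ball.

The population objective is $R(f)=\int_{[0,2\pi]^p}\Lambda(u,f(u))\,du$, where

$$\Lambda(u,b)=\sum_{l\in\mathbb Z^p}\sum_y\varrho_y(u+2\pi l)\,\ell(u+2\pi l+b,y),\qquad b\in E.$$

This function is convex in $b$. For $|b|\le1$, its derivatives of each order are uniformly bounded and its Hessian in $b$ is at least $cI$. Since $\sum_y\sigma_y(u)v(u,y)=0$, the function $\nabla_b\Lambda(\cdot,0)$ is small.

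The pointwise minimizer $b(u)$ thus exists, is periodic and smooth, and is $O(1/\gamma)$. Differentiate $\nabla_b\Lambda(u,b(u))=0$ repeatedly. Apart from the term containing the highest derivative of $b$, every term contains either a lower derivative of $b$ or a pure $u$-derivative of $\nabla_b\Lambda$, and the latter is $O(1/\gamma)$. By induction, $b$ is small.

Let $b_N\in\mathcal F_N$ be its Fourier truncation. For all fixed $j$ and $s$, we have $\|b_N-b\|_{C^j}=O(N^{-s})$, and so $R(b_N)-R(b)=O(N^{-2s})$. Cauchy–Schwarz on the Fourier coefficients gives

$$\|\xi\|_{C^j}\le C_jN^{j+p/2}\|\xi\|\qquad(\xi\in\mathcal F_N).\tag{8}$$

Take $s>p+1$. On the sphere $\|f-b_N\|=N^{1-s}$ in $\mathcal F_N$, inequality (8) gives $|f|\le1$. Therefore

$$R(f)-R(b)\ge c\|f-b\|^2\ge c'N^{2-2s}>R(b_N)-R(b).$$

By strict convexity, the minimizer $f_k$ exists, is unique, and lies inside this sphere. As $s$ is arbitrary, (8) shows that $f_k$ is small.

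**Step 2: asymptotic normality.** Fix $N$, and temporarily regard $f_0,\dots,f_K$ as variables near their population values. Define estimating functions $\psi_k\in\mathcal F_N$ by

$$\langle\zeta,\psi_k\rangle=\frac1{k+1}\sum_{j=0}^k\zeta(U^j)\cdot v\big(U^j+f_k(U^j),Y\big).\tag{9}$$

Here $U^j$ depends on $(Z,Y)$ and on $f_0,\dots,f_{j-1}$. The population solution is a zero of $\mathbb E\psi$. The derivative $\mathcal D$ of $\mathbb E\psi$ there is block lower triangular, with positive definite diagonal blocks.

The functions in (9) are smooth and the data are bounded. Their empirical means therefore converge in $C^1$ on a neighborhood of the population solution. With probability tending to one, they have a zero that converges to it. Its components are, successively, critical points of the convex problems (3) with positive definite Hessians. They are thus the unique minimizers $\hat f_k$.

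Taylor expansion and the central limit theorem now give a Gaussian limit with covariance

$$\mathcal D^{-1}\operatorname{Cov}(\psi)\,\mathcal D^{-\top},\tag{10}$$

as usual for estimating equations [14, Chapter 5].

**Step 3: the blocks as $N\to\infty$.** Let $\|\xi\|,\|\zeta\|\le1$ and $v=v(Z,Y)$. Step 1 and Lemma 1 give

$$\langle\zeta,\psi_k\rangle=\zeta(Z)\cdot v+O_2(1/N).$$

Every block of $\operatorname{Cov}(\psi)$ is therefore $\mathcal H+O(1/N)$. Similarly,

$$\langle\zeta,\mathcal D_{kk}\xi\rangle=\frac1{k+1}\sum_{j=0}^k\mathbb E\big[\zeta(U^j)^\top H(U^j+f_k(U^j))\xi(U^j)\big]=\langle\zeta,\mathcal H\xi\rangle+O(1/N).$$

For $k=0$ both identities are exact, so $\Sigma_0=\mathcal H^{-1}$.

Now perturb $f_i$, with $i<k$, in the direction $\xi$. Since $f_i$ is small, the matrices $J$ and $G$ in (6) are $I+O(1/\gamma)$, and

$$U^{i+1}-U^i=v/\gamma+O(\gamma^{-2}).$$

Expanding $\xi(U^i)$ and $\xi(U^{i+1})$ about $Z$ with Lemma 1, we obtain from (6)

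$$\dot U^{j}=-\frac1\gamma D\xi(Z)v+O_2(N^{-2})\tag{11}$$

for $j=i+1$. Subsequent rounds multiply this vector by $I+O(1/\gamma)$, so (11) holds for every $j>i$. In particular, $\dot U^j=O_2(1/N)$. For $j\le i$, we have $\dot U^j=0$.

Consider the derivative of a summand of (9) with $j>i$. The term that differentiates the loss gradient has expectation $O(1/N)$. The other term is $(v+O(1/\gamma))^\top D\zeta(U^j)\dot U^j$. Lemma 1, applied to $D\zeta/N$, gives $D\zeta(Z)=O_2(N)$ and $D\zeta(U^j)=D\zeta(Z)+O_2(1)$. By (11), Cauchy–Schwarz and Lemma 2, this term has expectation $-\langle\zeta,\mathcal HL\xi\rangle+O(1/N)$. There are $k-i$ such summands, so

$$\mathcal D_{ki}=-\frac{k-i}{k+1}\mathcal HL+O(1/N).$$

**Step 4: solving the triangular system.** The leading part of $\mathcal D$ has an inverse bounded uniformly in $N$. Up to $O(1/N)$, the matrix (10) is therefore the covariance of the vectors defined by

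$$\xi_0\sim\mathcal N(0,\mathcal H^{-1}),\qquad \xi_k=\xi_0+\frac L{k+1}\sum_{i<k}(k-i)\xi_i .$$

The identity

$$\sum_{i<k}(k-i)\binom ij=\binom{k+1}{j+2}=\frac{k+1}{j+2}\binom k{j+1}$$

shows by induction that $\xi_k=q_k(L)\xi_0$. This proves the covariance formula.

Finally,

$$\operatorname{tr}\Sigma_K-\operatorname{tr}\Sigma_0=\operatorname{tr}\big[(q_K(L)^2-I)\mathcal H^{-1}\big]+O(d_N/N).$$

We have $0\preceq q_K(L)^2-I\preceq(q_K(\lambda)^2-1)I$, which gives the upper bound. The bounds on $\mathcal H$ and Lemma 3 with $s=1/2$ give the lower bound. ∎

### A.3 Proof of Theorem 2

At $\theta=0$ we have $u^\star=z^\star=Z$ and $J=I$. Let $\mathcal J$ be the operator on $\mathcal F_N$ for which $\langle\zeta,\mathcal J\xi\rangle$ is the expectation of (7). For $\|\xi\|\le1$, Lemma 1 with $\tau_y=-v(\cdot,y)/\gamma$ gives

$$G\xi(U)=\xi(Z)+O_2(1/N),\qquad\dot u^\star=-\frac1\gamma D\xi(Z)v(Z,Y)+O_2(N^{-2}).$$

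By Lemma 2,

$$\mathcal J=\mathcal H(I-L)+O(1/N).$$

The linear bijection $\iota:\theta\mapsto f_\theta$ satisfies $\iota\iota^*=W$. Thus $D\bar V(0)=\iota^*\mathcal J\iota$ is similar to $A=W\mathcal J$.

**(a)** If $\lambda<1$, then $Q=(I-L)W^{-1}$ is symmetric and positive definite. Moreover,

$$QA=(I-L)\mathcal H(I-L)+O(1/N)$$

has positive definite symmetric part for large $N$. For any complex eigenpair $A\xi=\nu\xi$, it follows that

$$\operatorname{Re}\nu\cdot\langle\xi,Q\xi\rangle=\operatorname{Re}\langle\xi,QA\xi\rangle>0.$$

**(b)** The operator $A_0=W\mathcal H(I-L)$ has the same eigenvalues as the symmetric operator $\mathcal H^{1/2}(I-L)W\mathcal H^{1/2}$. Apply Lemma 3 with $s\lambda>1$. By the min–max principle and $\mathcal H\succeq cI$, there are $\epsilon_0,\mu>0$ such that at least $\epsilon_0d_N$ of these real eigenvalues are at most $-2\mu$. Hence

$$\operatorname{tr}e^{-tA_0}\ge\epsilon_0d_Ne^{2\mu t}\qquad(t\ge0).$$

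Because $A$ need not be normal, we compare traces. Choose $M$ independent of $N$ that bounds the norms of $A$ and $A_0$. Fix $t>0$ with $\epsilon_0e^{2\mu t}\ge e^{\mu t}+2$. For large $N$,

$$\|e^{-tA}-e^{-tA_0}\|_{\rm op}\le te^{Mt}\|A-A_0\|_{\rm op}\le1.$$

If a fraction $q$ of the eigenvalues of $A$ have real part below $-\mu$, then

$$e^{\mu t}+1\le\frac1{d_N}\operatorname{tr}e^{-tA}\le qe^{Mt}+e^{\mu t}.$$

Therefore $q\ge e^{-Mt}$. ∎

### A.4 Proof of Theorem 3

We show that every update expands volume throughout $\mathcal R_B$. In Steps 1–3, the constants $c,C$ depend only on $B$, $p$, $w$ and the classification layer. Fix $\theta\in\mathcal R_B$, $|u|\le B$ and $y$. Put

$$v=v(z^\star,y),\qquad H=H(z^\star),\qquad\Delta=u^\star-u,\qquad b=J^{-1}Gv.$$

**Step 1: the divergence.** In (7), take $\xi=\zeta=\varphi_je$ and sum over $j$ and over an orthonormal basis of vectors $e\in E$. We have

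$$\sum_j\varphi_j(u)\nabla\varphi_j(u^\star)=\nabla\kappa(\Delta),\qquad\sum_j\varphi_j(u^\star)\nabla\varphi_j(u^\star)=\nabla\kappa(0)=0.$$

Together with (6), this gives the exact formula

$$\operatorname{div}_\theta V=\kappa(\Delta)\operatorname{tr}(HG)+\nabla\kappa(\Delta)\cdot b.\tag{12}$$

**Step 2: the displacement.** For large $\gamma$, we have $|z^\star|\le2B+1$. The gradient $v(z,y)=\sum_{j\ne y}\sigma_j(z)(a_j-a_y)$ never vanishes, by the assumption on the class vectors. Compactness gives $c\le|v|\le C$. Since $h_\theta$ is $B$-bi-Lipschitz and $h_\theta(u^\star)-h_\theta(u)=v/\gamma$,

$$c/\gamma\le|\Delta|\le C/\gamma .\tag{13}$$

We may therefore assume $|\Delta|\le1/B$. Also, $|b|\le C$ and $0\le\operatorname{tr}(HG)\le C$.

Let $\bar J$ be the average of $Dh_\theta$ over the segment from $u$ to $u^\star$, so that $v=\gamma\bar J\Delta$. If $m\ge3$, conditions 2 and 3 give $\|J^{-1}\bar J-I\|_{\rm op}\le1/2$. Hence, for $\gamma\ge8B^2\bar a^2$,

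$$\Delta\cdot b\ge\Big(\frac\gamma2-2B^2\bar a^2\Big)|\Delta|^2\ge\frac\gamma4|\Delta|^2.$$

If $m=2$, then $E$ is a line, and it contains $\Delta=v/\gamma-f_\theta(u^\star)+f_\theta(u)$. On this line, $Dh_\theta$ acts by a continuous nonvanishing scalar with periodic mean one. That scalar is positive and so lies in $[1/B,B]$. Since $G$ acts by a scalar at least one, $\Delta\cdot b\ge\gamma|\Delta|^2/B^2$.

In both cases, (13) yields

$$\Delta\cdot b\ge c|\Delta|.\tag{14}$$

**Step 3: the sign.** Since $\Phi$ vanishes at infinity, Assumption 2 gives $0<\Phi(r)\le C(1+r)^{-p-1}$. By Poisson summation,

$$\kappa(\Delta)=N^p\sum_{l\in\mathbb Z^p}\Phi\big(N|\Delta+2\pi l|\big).$$

The series can be differentiated termwise. For $|\Delta|\le1$, the terms with $l\ne0$ contribute at most $C/N$ to $\kappa$ and to $|\nabla\kappa|$.

Put $r=N|\Delta|$, and note that $1/N\le CN^p(1+r)^{-p-1}$. The term $l=0$ has gradient $N^{p+1}\Phi'(r)\Delta/|\Delta|$. Thus (12) and (14) imply

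$$\operatorname{div}_\theta V\le\frac{N^p}{(1+r)^{p+1}}\Big(C-\frac{c\,Nr}{(1+r)^2}\Big).$$

By (13),

$$\frac{Nr}{(1+r)^2}\ge\frac14\min\Big\{N^2|\Delta|,\frac1{|\Delta|}\Big\}\ge c\min\Big\{\frac{N^2}\gamma,\gamma\Big\}.$$

The divergence is therefore strictly negative once $C_0$ is large enough.

**Step 4: volume.** Fix $N$ and $\gamma$. The set $\mathcal R_B$ is a compact subset of $\Omega$, and $V$ is smooth in $(\theta,u)$ on $\Omega\times\mathbb R^p$. Uniformly over $|u|\le B$ and $y$, the field $V$ is therefore Lipschitz on $\mathcal R_B$, has bounded derivative there, and satisfies $\operatorname{div}_\theta V\le-2\beta$ for some $\beta>0$. These properties survive averaging over $Q_t$.

For sufficiently small $\alpha_0$, each update map $F_t=\mathrm{id}-\alpha_t\mathbb E_{Q_t}V$ is then injective on $\mathcal R_B$, and

$$\det DF_t\ge1+2\beta\alpha_t-O(\alpha_t^2)\ge e^{\beta\alpha_t}.$$

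Let $S_T$ be the compact set of initial points with $\theta_0,\dots,\theta_T\in\mathcal R_B$. The composition $F_{T-1}\circ\dots\circ F_0$ maps $S_T$ injectively into $\mathcal R_B$. By change of variables,

$$\operatorname{vol}(S_T)\le\exp\Big(-\beta\sum_{t<T}\alpha_t\Big)\operatorname{vol}(\mathcal R_B)\longrightarrow0.\qquad∎$$

**A profile satisfying Assumption 2.** Let $\chi$ be smooth and radial, equal to one for $|\omega|\le1/2$, positive for $|\omega|<1$, and zero elsewhere. Take $w(\omega)=e^{-M|\omega|}\chi(\omega)$ with $M\ge1$.

The transform of $e^{-M|\omega|}$ is $c_pM(M^2+r^2)^{-(p+1)/2}$. Its negative derivative lies between $c_p'M^{-p-2}r(1+r)^{-p-3}$ and $C_{p,M}\,r(1+r)^{-p-3}$.

The remainder $e^{-M|\omega|}(1-\chi)$ is a radial Schwartz function, and each of its seminorms is $O(e^{-M/3})$. The radial derivative of its transform is thus at most $O(e^{-M/3})\,r(1+r)^{-p-3}$ in absolute value. Assumption 2 follows for every sufficiently large fixed $M$.
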